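# A Worst-Case Data-Rate Threshold for Robustly Complete Abstractions of Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state abstraction of a stochastic system is robustly complete if it is sound and is no more pessimistic than a slightly perturbed system. Meng and Liu obtain such abstractions by an argument in which the perturbation may depend on both the state and the current noise. We ask how much of this dependence is needed. We consider Lipschitz systems that are stopped on leaving a box in $\mathbb R^n$. They have rectangular labels, $k$-dimensional Gaussian noise, and a $\Lambda$-Lipschitz diffusion coefficient that may vanish, where $\Lambda\ge1$.

Suppose first that the perturbation knows the past and reads $B$ bits of the current noise, measured by entropy. If $B\ge\min\{k,n\}\log_2\Lambda+9n$, a robustly complete finite abstraction exists for every positive perturbation intensity. If $n\ge8$ and $B\le\min\{k,n-7\}\log_2\Lambda-2$, some system has none, even approximately and at unlimited intensity, and robust verification of reachability is undecidable. For $n\ge k+7$, the worst-case threshold is therefore $k\log_2\Lambda+O(n)$ bits.

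Suppose instead that the perturbation reads the current noise exactly but knows nothing of the past. Then, for $n=7$, $k=\Lambda=1$ and small intensity, robust verification of invariance is undecidable, and some system has no abstraction that is robustly complete for all bounded-horizon formulas.

## I. INTRODUCTION

A controller found on a sound abstraction is correct for the concrete system. When no controller is found, the fault may lie with the abstraction. Robust completeness makes such a failure informative: it certifies that a small perturbation defeats every controller [3]. The certificate says more when the class of perturbations is smaller.

Meng and Liu [1], building on [2], develop this idea for systems

$$X_{t+1}=f(X_t,u_t)+b(X_t)w_t+\xi_t, \tag{1}$$

where $w_t$ is Gaussian and $\xi_t$ is small in $\mathcal L^1$. They introduce the $\xi_t$ as memoryless independent random variables. Their completeness proof lets the perturbed transition probability range over a Wasserstein ball, separately at each state. To realize such a transition, the perturbation must in general know the state and be coupled with the noise of the same step. This is much more than is usually granted to a disturbance.

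We determine how far the knowledge of the current noise can be reduced. We also show that the knowledge of the past cannot be dropped.

### A. Related Work

For deterministic systems on compact domains, robustness to perturbations yields decidability and complete abstractions [3]–[6]. Exact piecewise-affine dynamics simulate Turing machines [7], and we use an encoding of that standard kind. The robust non-computability results in [8] use unbounded state spaces.

In the stochastic setting, the closest precursor is the observation in [2] that point-mass perturbations do not serve the purpose of robust completeness. Point masses read no bits of the noise. We know of no earlier result on the range between this case and the unrestricted couplings of [1].

Gracia and Lahijanian [9] prove that set-valued MDP abstractions are asymptotically optimal over a fixed finite horizon, for kernels with bounded densities. Our positive result uses an abstraction of this type, and its new part is the bound on information. The rate-distortion theory in [10] concerns another quantity, the size of abstractions of deterministic systems.

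Our proofs borrow two further ideas. The first is to compare an information rate with a logarithmic growth rate, as in data-rate theorems [11], [12] and in control under multiplicative noise [13], [14]. The second is to expose additive tampering by a tag that depends on a random key, as in algebraic manipulation detection codes [15].

### B. Contributions

All results concern the systems of Section II, with an unperturbed nominal system.

- We show that $\min\{k,n\}\log_2\Lambda+9n$ bits of the current noise suffice for exact robust completeness, if the perturbation knows the past. The bound does not depend on the intensity, the drift or the labels (Theorem III.3).
- For $n\ge8$, we show that $\min\{k,n-7\}\log_2\Lambda-2$ bits do not suffice in the worst case. This applies to every finite-state model, whether or not it comes from a partition. At these rates robust verification is also undecidable (Theorem IV.5). For $n\ge k+7$, the two bounds differ by a constant independent of $\Lambda$.
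- For memoryless perturbations of small intensity, we show that robust completeness and decidability fail in dimension seven, even if $\xi_t$ is coupled arbitrarily with $w_t$ (Theorem V.2). Thus the conclusions of [1] need the state-dependent reading used in its proof. They do not hold when the pairs $(w_t,\xi_t)$ are required to be independent over time.

Section II fixes the model. Sections III and IV prove the two sides of the threshold, Section V treats memoryless perturbations, and Section VI concludes.

### C. Conventions for Notation

We write $|\cdot|$ for the infinity norm and its induced matrix norm, and $x^{(i)}$ for the $i$th coordinate of $x$. Coordinatewise rounding to a nearest integer is $[\,\cdot\,]$. The logarithm $\log$ and the Shannon entropy $H$ are in base two, and $\log^+=\max\{0,\log\}$.

## II. PRELIMINARIES

### A. The Concrete Systems

In (1), the $w_t$ are independent standard Gaussian vectors in $\mathbb R^k$, and the inputs lie in a compact set $\mathcal U$. The initial state $x_0$ is a point of a compact box $\mathcal W\subset\mathbb R^n$. The process is stopped at the first time $\tau$ at which it enters $\Delta=\mathbb R^n\setminus\mathcal W$. The map $f$ is $L_f$-Lipschitz on $\mathcal W\times\mathcal U$, and

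$$|b(x)-b(x')|\le\Lambda|x-x'|\qquad(x,x'\in\mathcal W),\qquad \Lambda\ge1.$$

Specifications are formulas of linear temporal logic (LTL), evaluated on the trace $L(X_0)L(X_1)\cdots$.

**Assumption II.1.** Each coordinate axis is partitioned into finitely many intervals of positive length. Their products are the *label boxes*. The labelling $L$ is constant on each label box, and $\mathcal W$ is a union of label boxes. The proposition $\mathbf{in}$ holds on $\mathcal W$, and $L=\emptyset$ on $\Delta$.

A policy $\phi$ selects $u_t$ as a Borel function of $X_{[0,t]}$ and $u_{[0,t-1]}$. A system is *input-free* if $\mathcal U$ is a point. It is *explicit* if:

- the entries of $f$ and $b$ are built from coordinates and rational constants by $+$, $\times$ and $\max$;
- $\mathcal U$ is a rational box, and $x_0$ and the label boxes are rational.

### B. Perturbation Classes

**Definition II.2.** A *perturbation* is a sequence of Borel maps $\xi_t=\xi_t(S,u_{[0,t]},w_{[0,t]})$, where the random seed $S$ is independent of the noise.

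1. It has *intensity* at most $\vartheta$ if $\mathbf E|\xi_t|\le\vartheta$ for every $t$ and every policy.
2. It has *rate* at most $B$ if, for every $t$ and every fixed value of $(S,u_{[0,t]},w_{[0,t-1]})$, the variable $\xi_t$ takes countably many values and has entropy at most $B$.
3. It is *memoryless* if $\xi_t=\xi_t(S_t,w_t)$ for independent seeds $S_0,S_1,\dots$.

We write $\Xi(B,\vartheta)$ for the class defined by 1 and 2, and $\Xi_{\rm ml}(\vartheta)$ for the class defined by 1 and 3. The value $\vartheta=\infty$ imposes no bound on size.

A perturbation of finite rate knows the whole past exactly, including $X_t$ and $u_t$. Only its access to $w_t$ is limited. A memoryless perturbation may have any joint law with $w_t$, but the pairs $(w_t,\xi_t)$ are independent over time.

For a class $\Xi$ and a formula $\Psi$, put

$$V_\Xi(\Psi)=\sup_\phi\inf_{\xi\in\Xi}\mathbf P^{\phi,\xi}(\Psi).$$

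We write $V_0$ for the value of the nominal system, in which $\xi=0$.

### C. Robust Abstractions

A *finite-state abstraction* $\mathbb{IA}$ has a finite labelled state set $Q$, an initial state $q_0$, a finite action set $Act$, and a nonempty set $[\![\Theta^a]\!]$ of stochastic matrices for each action $a$. At each step a deterministic policy picks $a$, and nature then picks a matrix in $[\![\Theta^a]\!]$. Both may use the history. The supremum over policies of the infimum over nature of the probability of $\Psi$ is denoted by $V_{\mathbb{IA}}(\Psi)$.

**Definition II.3.** The abstraction is *$\varepsilon$-robustly complete for $\Xi$* if

$$V_\Xi(\Psi)-\varepsilon\le V_{\mathbb{IA}}(\Psi)\le V_0(\Psi)+\varepsilon \tag{2}$$

for every LTL formula $\Psi$. When $\varepsilon=0$, it is *robustly complete for $\Xi$*.

**Definition II.4.** The *robust realization problem* for classes $\Xi(\vartheta)$ takes an explicit system, a formula $\Psi$, and rationals $\vartheta>0$ and $\rho$. An algorithm must answer yes if $V_{\Xi(\vartheta)}(\Psi)\ge\rho$, and no if $V_0(\Psi)<\rho$. Otherwise either answer is allowed.

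**Remark II.5.** The inclusions in [1, Corollaries III.7 and IV.10] imply (2) with $\varepsilon=0$. Ruling out (2) therefore rules out those inclusions. In [1], nature's matrix depends only on time, and input-free systems have abstractions with one action. Our negative results cover that convention too.

We use the following theorem, together with the translation of LTL into deterministic parity automata.

**Theorem II.6 ([16]).** In a finite turn-based stochastic parity game, each player has a pure memoryless strategy that guarantees the value against every randomized, history-dependent opponent. If the transition probabilities are rational, the value is rational and computable.

## III. ROBUST COMPLETENESS ABOVE THE THRESHOLD

The perturbation will keep the concrete state near a virtual state that follows the abstraction. The correction it must apply and the accuracy it needs shrink together, so the number of bits stays bounded as $\vartheta\to0$.

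**Lemma III.1.** If $Z$ is integer-valued and $\mathbf E|Z|\le\mu$ with $\mu\ge1$, then $H(Z)\le\log\mu+3$.

*Proof.* The weights $2^{-|j|/\mu}$, $j\in\mathbb Z$, sum to at most $1+2\mu/\ln2\le4\mu$. Gibbs' inequality gives $H(Z)\le\log(4\mu)+\mathbf E|Z|/\mu$. ∎

**Lemma III.2.** For every rational $r>0$ there exist:

- a finite partition $Q$ of $\mathbb R^n$, consisting of $\Delta$ and boxes contained in label boxes;
- a finite $r$-net $Act\subseteq\mathcal U$;
- a finite partition of $\mathbb R^k$ into cells of equal Gaussian measure, where $j(w)$ denotes the cell containing $w$;
- nonempty sets $\mathrm{Post}(q,a,j)\subseteq Q$ for $q\ne\Delta$.

For all $q\neq\Delta$, $x\in q$ and $a\in Act$, the point $Y=f(x,a)+b(x)w$ lies in a member of $\mathrm{Post}(q,a,j(w))$, and

$$\mathbf E\max_{q'\in\mathrm{Post}(q,a,j(w))}\operatorname{dist}(Y,q')\le r/2. \tag{3}$$

For explicit systems these objects are computable.

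*Proof.* Split each noise axis into $N$ intervals of probability $1/N$, and take products. For a rational $\gamma>0$ with $\gamma N$ an integer, call a cell *outer* if one of its factors is among the first or last $\gamma N$ intervals. Put $\mathrm{Post}=Q$ on outer cells.

We have $\operatorname{dist}(Y,q')\le C(1+|w|)$, with $C$ independent of the partitions. Outer cells have total probability at most $2k\gamma$. By Cauchy–Schwarz, we can fix $\gamma$ so that they contribute at most $r/4$ to (3).

The other cells lie in a fixed cube, and their diameters tend to zero as $N$ grows. Take $N$ large and $Q$ fine. Then, for each such cell $j$, the set $\{f(x,a)+b(x)w:x\in q,\ j(w)=j\}$ lies in a rational box of diameter at most $r/4$. Let $\mathrm{Post}(q,a,j)$ consist of the members of $Q$ that meet this box. These cells contribute at most $r/4$ to (3).

For explicit systems all choices are effective, since Lipschitz bounds and Gaussian quantiles are computable. ∎

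**Theorem III.3.** Let $B\ge\min\{k,n\}\log\Lambda+9n$. For every system of Section II-A with these parameters and every $\vartheta>0$, there is an abstraction that is robustly complete for $\Xi(B,\vartheta)$. It has finitely many matrices, all rational. For explicit systems with these parameters, the robust realization problem for $\Xi(B,\vartheta)$ is decidable.

*Proof.* Let $\ell$ be the least side length of a label box. Choose a rational $r>0$ with

$$r<\ell/2,\qquad(2+L_f+k\Lambda)r\le\vartheta,$$

and apply Lemma III.2.

**Step 1: the abstraction.** Consider the game that starts in the cell $q_0$ containing $x_0$, with $\Delta$ absorbing. At $q\ne\Delta$, the controller picks $a$, chance picks $j$ uniformly, and nature picks a member of $\mathrm{Post}(q,a,j)$.

Let $[\![\Theta^a]\!]$ consist of the matrices obtained by fixing nature's choice for every pair $(q,j)$. Apply Theorem II.6 to the product of the game with an automaton for $\Psi$. Both optimal strategies are available in $\mathbb{IA}$, so the value of the game is $V_{\mathbb{IA}}(\Psi)$.

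Now apply the controller's optimal strategy to the cells visited by the nominal system. By Lemma III.2, these cells and the indices $j(w_t)$ form a play against a randomized strategy of nature. Hence $V_{\mathbb{IA}}(\Psi)\le V_0(\Psi)$.

**Step 2: the perturbation.** Fix nature's optimal strategy. We maintain a game state $q_t$ and a point $\hat X_t\in q_t$ such that $X_t$ and $\hat X_t$ lie in the same label box and $|X_t-\hat X_t|\le r$. Initially $\hat X_0=x_0$.

While $q_t\ne\Delta$, choose $a_t\in Act$ within $r$ of $u_t$. Let $q_{t+1}$ be nature's reply to $a_t$ and $j(w_t)$. Put $Y=f(\hat X_t,a_t)+b(\hat X_t)w_t$, and choose $\hat X_{t+1}\in q_{t+1}$ with

$$|\hat X_{t+1}-Y|\le\operatorname{dist}(Y,q_{t+1})+r/2.$$

Taking the first suitable point of a fixed dense sequence makes this choice Borel.

Since $r<\ell/2$, the label box of $\hat X_{t+1}$ contains a closed cube of side $r$ with a vertex at $\hat X_{t+1}$. This cube meets every translate of $r\mathbb Z^n$. So some $\xi_t\in r\mathbb Z^n$ puts $X_{t+1}$ in that label box and within $r$ of $\hat X_{t+1}$. Take the first such $\xi_t$ in a fixed enumeration. After exit, put $\xi_t=0$.

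Under any policy, the concrete trace equals the trace of $(q_t)$. The index $j(w_t)$ is uniform and independent of $a_t$ and of the earlier play. Thus $(q_t,a_t,j(w_t))$ is a play of nature's optimal strategy against a randomized controller, and $\mathbf P^{\phi,\xi}(\Psi)\le V_{\mathbb{IA}}(\Psi)$.

**Step 3: intensity and rate.** Fix the past. Put $c=f(\hat X_t,a_t)-f(X_t,u_t)$ and $D=b(\hat X_t)-b(X_t)$. Then $|c|\le L_fr$ and $|D|\le\Lambda r$. By (1) and (3),

$$\xi_t=c+Dw_t+(X_{t+1}-Y),\qquad\mathbf E|X_{t+1}-Y|\le2r. \tag{4}$$

Hence $\mathbf E|\xi_t|\le\vartheta$, even conditionally on the past.

The value of $\xi_t$ is determined by the two integer vectors

$$M=[\Lambda w_t],\qquad M'=\xi_t/r-\big[(c+DM/\Lambda)/r\big].$$

Each coordinate of $M$ has mean absolute value at most $2\Lambda$. By (4), $\mathbf E|M'|\le\frac12+\frac12+2=3$. Lemma III.1 and subadditivity give

$$H(\xi_t)\le k(\log\Lambda+4)+5n.$$

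Also, each coordinate of $\xi_t/r-[c/r]$ has mean absolute value at most $\frac12+\Lambda+2\le4\Lambda$. Hence $H(\xi_t)\le n(\log\Lambda+5)$.

Use the first bound if $k\le n$ and the second otherwise. This shows that $\xi\in\Xi(B,\vartheta)$, and proves (2) with $\varepsilon=0$. The robust realization problem is solved by computing $V_{\mathbb{IA}}(\Psi)$ and comparing it with $\rho$. ∎

## IV. FAILURE OF ROBUST COMPLETENESS BELOW THE THRESHOLD

### A. Counter Machines and Aperiodic Traces

A two-counter machine has control states $1,\dots,m$, where we take $m\ge3$. It starts in state $1$ with empty counters and halts in state $m$. An instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. Halting is undecidable [17].

Encode the configuration $(q,i,j)$ by the point $(2q+2^{-i},2^{-j})$. The initial code is $(3,1)$. Halting codes have first coordinate above $2m$, and all other codes have first coordinate at most $2m-1$.

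**Lemma IV.1.** From a machine one can compute a Lipschitz map $g:\mathbb R^2\to\mathbb R^2$, built from rational constants, $+$, $\times$ and $\max$, that sends each non-halting code to the next code.

*Proof.* Consider the boxes $K=(2q+I)\times I'$ with $q<m$ and $I,I'\in\{[0,\frac12],\{1\}\}$. They are at mutual distance at least $\frac12$. Each box determines the control state and both zero tests, so on it the next code is given by a rational affine map $g_K$. Take

$$g(z)=\sum_K\max\{0,1-2\operatorname{dist}(z,K)\}\,g_K(z).\qquad∎$$

In both constructions below, the proposition $\mathbf{mark}$ holds at the points of $\mathcal W$ whose first coordinate lies in $[\frac32,\frac72]$. On codes it identifies control state $1$, with a margin of $\frac12$.

The *aperiodic machine* repeats three operations forever: increment the first counter in state $1$, move its contents to the second counter, and move them back. It visits state $1$ infinitely often with unbounded gaps. Its trace is therefore not ultimately periodic.

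Fix a formula $\chi$. For a finite word $\sigma$, let $\Psi_\sigma$ say that the trace begins with $\sigma$ and that the remaining suffix satisfies $\chi$.

**Lemma IV.2.** Consider an input-free system, a class $\Xi$, and an infinite word $\omega$ that is not ultimately periodic. Suppose that:

1. for every prefix $\sigma$ of $\omega$, the nominal probability of $\Psi_\sigma$ is at least $1-\delta$;
2. for every other finite word $\sigma$ and every $\xi\in\Xi$, the probability of $\Psi_\sigma$ is at most $\delta$.

If $\varepsilon<\frac12-\delta$, no finite-state abstraction satisfies (2) for all the formulas $\neg\Psi_\sigma$.

*Proof.* Suppose that $\mathbb{IA}$ does. Let $U_\sigma(q)$ be $1-V_{\mathbb{IA}}(\neg\Psi_\sigma)$, computed from the initial state $q$. Then

$$U_\sigma(q_0)\ge1-\delta-\varepsilon\ \text{ for prefixes of }\omega,\qquad U_\sigma(q_0)\le\delta+\varepsilon\ \text{ otherwise}. \tag{5}$$

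Conditioning on the first step gives, for a letter $A$,

$$U_{A\sigma}(q)=\mathbf 1_{\{L(q)=A\}}\min_a\sup_{\Theta\in[\![\Theta^a]\!]}\sum_{q'}\Theta_{qq'}U_\sigma(q').$$

In particular, $|U_{A\sigma}-U_{A\sigma'}|\le|U_\sigma-U_{\sigma'}|$.

Fix $0<\gamma<\frac12-\delta-\varepsilon$. Choose $N$ such that any $N+1$ points of $[0,1]^Q$ include two within distance $\gamma$. The suffixes of $\omega$ are pairwise distinct. So there is $l>N$ such that $\omega_{[0,s)}\omega_{[t,l)}$ is not a prefix of $\omega$ whenever $0\le s<t\le N$.

For some such $s<t$, the vectors $U_{\omega_{[s,l)}}$ and $U_{\omega_{[t,l)}}$ are within $\gamma$. Prepending $\omega_{[0,s)}$ gives a prefix and a non-prefix whose values are within $\gamma$. This contradicts (5).

Suppose instead that there is one action and that nature's matrix depends only on time. Fix a sequence $(\Theta_t)$ that maximizes the probability of $\Psi_{\omega_{[0,l)}}$ to within $\gamma$. Apply the same pigeonhole argument to the vectors of probabilities of $\Psi_{\omega_{[t,l)}}$ under $\Theta_t,\Theta_{t+1},\dots$. Deleting $\Theta_s,\dots,\Theta_{t-1}$ gives a non-prefix with probability at least $1-\delta-\varepsilon-2\gamma$. This again contradicts (5). ∎

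### B. A System That Detects Perturbations of Low Rate

Let $n\ge8$ and $d=\min\{k,n-7\}$, and assume that

$$0\le B\le d\log\Lambda-2. \tag{6}$$

Since $1/\ln2<2$, we can fix a rational $\lambda\in(1,\Lambda)$ with

$$\mu:=\log\lambda-\frac{B+1/\ln2}{d}>0.$$

The state consists of *data* $z\in\mathbb R^3$, a *key* $p\in\mathbb R$, a *tag* $y\in\mathbb R^3$ and an *alarm* $v\in\mathbb R^d$. Any remaining coordinates have zero drift and zero diffusion. Given a machine, put

$$G(z)=\big(g(z^{(1)},z^{(2)}),\,z^{(3)}/2\big),\qquad e(x)=(y-\kappa pz,\ v),$$

where $\kappa>0$ is chosen below. We call $e_t=e(X_t)$ the *residual*. Let $w'_t$ denote the first $d$ coordinates of $w_t$. The system is

$$\begin{aligned}
z_{t+1}&=G(z_t)+\xi^z_t,\\
p_{t+1}&=\kappa z_t^{(3)}w_t^{(1)}+\xi^p_t,\\
y_{t+1}&=\kappa^2z_t^{(3)}w_t^{(1)}G(z_t)+\xi^y_t,\\
v_{t+1}&=\lambda|e_t|\,w'_t+\xi^v_t.
\end{aligned}\tag{7}$$

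Take $\mathcal W=[-1,2m-\frac12]\times[-1,2]^2\times[-1,1]^{n-3}$. Start from $z_0=(3,1,1)$, with all other coordinates zero. Write $\bar z_t=G^t(z_0)$, so that $\bar z^{(3)}_t=2^{-t}$.

On $\mathcal W$, the key and tag rows of $b$ have Lipschitz constants $O(\kappa)$. The alarm rows have Lipschitz constant at most $\lambda(1+(2m+1)\kappa)$. Given $\delta>0$, choose a rational $\kappa\le\min\{\delta/2,1/(2m)\}$ so small that $b$ is $\Lambda$-Lipschitz. The system is then explicit and input-free, and $|e|\le2$ on $\mathcal W$.

A change in the data makes the residual nonzero. The next lemma shows that $B$ bits cannot then keep it small.

**Lemma IV.3.** Let $w'$ be standard Gaussian in $\mathbb R^d$. Let $C$ be a countably valued random vector in $\mathbb R^d$, coupled arbitrarily with $w'$. Then

$$\mathbf E\log^+\frac1{|w'-C|}\le\frac{H(C)+1/\ln2}{d}.$$

*Proof.* A cube of radius $\theta$ has Gaussian measure at most $(2\theta/\sqrt{2\pi})^d\le\theta^d$. Suppose that $C$ takes a given value with probability $\pi_j>0$. That event contributes at most

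$$\int_0^\infty\min\{\pi_j,2^{-ds}\}\,ds=\frac{\pi_j}{d}\Big(\log\frac1{\pi_j}+\frac1{\ln2}\Big)$$

to the expectation. Sum over the values of $C$. ∎

**Proposition IV.4.** System (7) has the following properties.

1. If the machine does not halt, the nominal system has $\tau=\infty$ with probability at least $1-\delta$.
2. For every $\xi\in\Xi(B,\infty)$, almost surely on $\{\tau=\infty\}$, we have $z_t=\bar z_t$ for all $t$.

*Proof.* In the nominal system, $z_t=\bar z_t$ and $e_t=0$ up to exit. If the machine does not halt, then $|y_t|=\kappa|p_t||z_t|\le|p_t|$, so exit requires $|p_t|>1$. By Markov's inequality this has probability at most $\sum_t\kappa2^{-t}\le\delta$. This proves 1.

For 2, let $\mathcal F_t=\sigma(S,w_{[0,t-1]})$.

**Step 1: a nonzero residual forces exit.** Put $F_t=\log^+(2\lambda/|e_t|)$. On $\{t<\tau,\ e_t\ne0\}$ we have $|e_t|\le2$. Therefore

$$F_{t+1}\le\log\frac2{|e_t|}+\log^+\frac{\lambda|e_t|}{|e_{t+1}|}\le F_t-\log\lambda+\log^+\frac1{|w'_t-C|},$$

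where $C=-\xi_t^v/(\lambda|e_t|)$. The last inequality uses $|e_{t+1}|\ge|v_{t+1}|$.

Given $\mathcal F_t$, the entropy of $C$ is at most $B$. Lemma IV.3 yields

$$\mathbf E[F_{t+1}\mid\mathcal F_t]\le F_t-\mu.$$

In particular, $e_{t+1}\ne0$ almost surely, and the inequality can be iterated up to exit. Since $F\ge0$, we obtain $\mu\,\mathbf E[\tau-t\mid\mathcal F_t]\le F_t<\infty$ on $\{t<\tau,\ e_t\neq0\}$. Thus, almost surely on $\{\tau=\infty\}$, every $e_t$ is zero.

**Step 2: a change in the data creates a residual.** For $t<\tau$, the tag part of $e_{t+1}$ is

$$y_{t+1}-\kappa p_{t+1}z_{t+1}=-\kappa^2z_t^{(3)}w_t^{(1)}\xi_t^z+\xi^y_t-\kappa\xi^p_t\big(G(z_t)+\xi_t^z\big).$$

Fix a past with $z_t^{(3)}>0$, and one possible value of $\xi_t$ with $\xi^z_t\ne0$. The right side vanishes for at most one value of $w_t^{(1)}$. Only countably many values of $\xi_t$ are possible. Hence the event

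$$\{t<\tau,\ z_t^{(3)}>0,\ \xi_t^z\ne0,\ e_{t+1}=0\}$$

has probability zero.

Since $\bar z_t^{(3)}>0$, induction and Step 1 give $\xi^z_t=0$ for all $t$, almost surely on $\{\tau=\infty\}$. ∎

**Theorem IV.5.** Fix $n\ge8$, $k\ge1$, $\Lambda$ and $B$ satisfying (6).

1. For every $\varepsilon<\frac12$, some explicit input-free system with these parameters has no $\varepsilon$-robustly complete finite-state abstraction for $\Xi(B,\vartheta)$, for any $\vartheta\in(0,\infty]$.
2. For every $\delta\in(0,1)$, no algorithm distinguishes the following two cases among explicit input-free systems with these parameters:

$$V_{\Xi(B,\infty)}(\Diamond\neg\mathbf{in})=1\qquad\text{and}\qquad V_0(\Diamond\neg\mathbf{in})\le\delta.$$

In particular, the robust realization problem for $\Xi(B,\vartheta)$ is undecidable.

*Proof.* For 1, use (7) with the aperiodic machine and $\delta<\frac12-\varepsilon$. Let $\omega$ be the nominal trace on $\{\tau=\infty\}$, and let $\chi=\Box\,\mathbf{in}$. By Proposition IV.4, $\Psi_\sigma$ has nominal probability at least $1-\delta$ when $\sigma$ is a prefix of $\omega$. For any other $\sigma$, it has probability zero under every perturbation of rate at most $B$. Lemma IV.2 applies.

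For 2, system (7) can be computed from the machine. If the machine halts, some $\bar z_t^{(1)}$ exceeds $2m$, which is impossible inside $\mathcal W$. Proposition IV.4 then forces $\tau<\infty$ almost surely, under every perturbation of rate at most $B$. If the machine does not halt, the nominal exit probability is at most $\delta$. Distinguishing the two cases would decide halting. ∎

Combining Theorems III.3 and IV.5 gives the threshold.

**Corollary IV.6.** Let $B^*(n,k,\Lambda)$ be the infimum of the rates $B\ge0$ for which every system with these parameters has, for every $\vartheta>0$, a robustly complete abstraction for $\Xi(B,\vartheta)$. For $n\ge k+7$ and $\Lambda\ge1$,

$$k\log\Lambda-2\ \le\ B^*(n,k,\Lambda)\ \le\ k\log\Lambda+9n.$$

## V. MEMORYLESS PERTURBATIONS

A perturbation that reads $w_t$ exactly can repair the tag in (7). Against memoryless perturbations we instead draw the key once and keep it. The key also sets the direction of the alarm, so that cancelling an alarm requires knowing the key.

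Given a machine, add two boxes to the construction in Lemma IV.1. The point $(-2,0)$ is mapped to $(0,0)$, and the whole square $[-1,1]^2$ is mapped to the initial code $(3,1)$. Let $L_g$ be a Lipschitz constant of the resulting map $g$, and put $\bar z_t=g^t(-2,0)$.

Fix a rational $\delta\in(0,\frac12)$, and set $\alpha=\delta/5$ and $R=(2m+1)/\delta$. Choose a rational $\lambda$ so large that

$$\Gamma:=\frac{\alpha\lambda}{2(1+R)}>\max\{2L_g,\ 4R/\alpha\}. \tag{8}$$

The state is $(z,p,y,v)\in\mathbb R^2\times\mathbb R\times\mathbb R^2\times\mathbb R^2$, and the residual is $e=(y-pz,\ v)$. With scalar noise, the system is

$$\begin{aligned}
z_{t+1}&=g(z_t)+\xi^z_t,\\
p_{t+1}&=p_t+\max\{0,-1-z_t^{(1)}\}\,w_t+\xi^p_t,\\
y_{t+1}&=p_t\,g(z_t)+\xi^y_t,\\
v_{t+1}&=\lambda|e_t|\,(1,p_t)+\xi^v_t.
\end{aligned}\tag{9}$$

Take $\mathcal W=[-R,R]^7$. Start from $z_0=(-2,0)$, with all other coordinates zero. Here $n=7$ and $k=\Lambda=1$.

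Up to exit or halting, the nominal system has $z_t=\bar z_t$ and $e_t=0$, and $p_t=w_0$ for $t\ge1$. On the event $|w_0|\le1/\delta$, it stays in $\mathcal W$ throughout the machine's run, including a halting configuration if there is one. This event has probability at least $1-\delta$.

**Proposition V.1.** Suppose that the machine does not halt, and let $\xi\in\Xi_{\rm ml}(\alpha^2)$. Let $T$ be the first time with $|z_T-\bar z_T|\ge\frac12$. With probability at least $1-\delta$,

$$T<\tau\quad\Longrightarrow\quad|e_T|\ge\alpha/4\ \text{ and }\ \tau=T+1.$$

*Proof.* **Step 1: conditioning.** The event $\Omega_0=\{|\xi_0|\le\alpha\}$ has probability at least $1-\alpha$. On it, $|p_1-w_0|\le\alpha$. So every interval $J$ of length $2\alpha$ satisfies

$$\mathbf P(\Omega_0,\ p_1\in J)\le4\alpha/\sqrt{2\pi}\le2\alpha. \tag{10}$$

Condition on $(\xi_t)_{t\ge1}$. This sequence is independent of $(w_0,\xi_0)$, so these estimates remain valid.

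On $\Omega_0$ we have $|z_1|\le\alpha$, so $T\ge2$ and $g(z_1)=\bar z_2$. Continue the recursion for $z_t$ past exit, which does not affect the assertion. Then $z_2,z_3,\dots$ and $T$ are deterministic on $\Omega_0$. We may assume $T<\infty$.

The diffusion coefficient vanishes at times $1\le t<T$. Hence $p_t$ is a deterministic translate of $p_1$ for $1\le t\le\min\{T,\tau\}$.

Say that a statement about $X_t$ holds *off one interval* if, for some deterministic interval $J$ of length $2\alpha$, it holds on $\Omega_0\cap\{\tau\ge t\}\cap\{p_1\notin J\}$.

**Step 2: detection.** For $1\le t<T$, the tag part of $e_{t+1}$ equals

$$-p_t\xi_t^z+(\xi_t^y-\xi_t^pz_{t+1}).$$

The bracket is deterministic. Considering a largest coordinate of $\xi^z_t$, we get

$$|e_{t+1}|\ge\alpha|\xi_t^z|\quad\text{off one interval}. \tag{11}$$

**Step 3: amplification.** Let $1\le t\le T$, and suppose that $|e_t|\ge h$ off one interval, for a constant $h\geq0$. We claim that

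$$|v_{t+1}|\ge\Gamma h\quad\text{off one interval}. \tag{12}$$

Write $\xi_t^v=(c_1,c_2)$. If $|c_1|\le\lambda h/2$, then $v^{(1)}_{t+1}\ge\lambda h/2\ge\Gamma h$ off the same interval.

Otherwise, use the identity

$$v_{t+1}^{(2)}-p_tv_{t+1}^{(1)}=c_2-p_tc_1,$$

which holds whatever the value of $e_t$. Since $|p_t|\le R$ before exit, it gives

$$(1+R)|v_{t+1}|\ge\alpha|c_1|\ge\alpha\lambda h/2$$

unless $p_t$ is within $\alpha$ of $c_2/c_1$. This proves (12). In this second case the old interval is discarded, so the exceptional sets do not accumulate.

**Step 4: induction.** Put $D_1=0$ and $D_t=|z_t-\bar z_t|$ for $t\ge2$. Then $D_{t+1}\le L_gD_t+|\xi^z_t|$. We claim that $|e_t|\ge\alpha D_t/2$ off one interval, for $1\le t\le T$.

The claim is trivial for $t=1$. For the inductive step, use whichever of the deterministic bounds (11) and (12) is larger. By (8), off one interval,

$$|e_{t+1}|\ge\alpha\max\{|\xi_t^z|,\ L_gD_t\}\ge\alpha D_{t+1}/2.$$

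Thus $|e_T|\ge\alpha/4$ off one interval. By (12) and (8), $|v_{T+1}|>R$ off one further interval. By (10), the assertion fails with probability at most $\alpha+2\alpha+2\alpha=\delta$. ∎

**Theorem V.2.** Let $\delta\in(0,\frac12)$ be rational, and let $0<\vartheta\le\delta^2/25$. Consider explicit input-free systems with $n=7$ and $k=\Lambda=1$.

1. Some such system has no $\varepsilon$-robustly complete finite-state abstraction for $\Xi_{\rm ml}(\vartheta)$ with $\varepsilon<\frac12-\delta$. Every finite-state abstraction of it violates (2) for some bounded-horizon formula.
2. For an atomic proposition $\mathbf{bad}$, no algorithm distinguishes the cases

$$V_{\Xi_{\rm ml}(\vartheta)}(\Box\neg\mathbf{bad})\ge1-\delta\qquad\text{and}\qquad V_0(\Box\neg\mathbf{bad})\le\delta.$$

*Proof.* For 1, use (9) with the aperiodic machine and the propositions $\mathbf{in}$ and $\mathbf{mark}$. Let $\omega$ be the nominal trace on $\{\tau=\infty\}$. Take $\chi=\mathbf{in}$, so that every $\Psi_\sigma$ has bounded horizon.

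For prefixes $\sigma$ of $\omega$, the nominal probability of $\Psi_\sigma$ is at least $1-\delta$. For any other word $\sigma$, of length $l$, the formula $\Psi_\sigma$ requires $\tau>l$ and a wrong value of $\mathbf{mark}$ before time $l$. Then $T<l$, and so $\tau>T+1$. By Proposition V.1 this has probability at most $\delta$. Lemma IV.2 applies.

For 2, build (9) from an arbitrary machine. Let $\mathbf{bad}$ hold on the label boxes that meet

$$\{x\in\mathcal W:\ z^{(1)}\ge2m,\ e(x)=0\}.$$

Choose the label boxes so small that $z^{(1)}>2m-\frac12$ and $|e|<\alpha/4$ wherever $\mathbf{bad}$ holds. This labelling is computable, because the displayed set is semialgebraic with rational coefficients.

If the machine halts, the nominal system reaches $\mathbf{bad}$ with probability at least $1-\delta$.

Suppose that it does not halt, and that $\mathbf{bad}$ holds at time $t$. Then $T\le t<\tau$. On the event in Proposition V.1, this forces $t=T$ and $|e_t|\ge\alpha/4$, a contradiction. So every perturbation in $\Xi_{\rm ml}(\vartheta)$ reaches $\mathbf{bad}$ with probability at most $\delta$. Distinguishing the two cases would decide halting. ∎

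**Remark V.3.** The horizon in part 1 depends on the abstraction, so there is no conflict with convergence over a fixed horizon. For the same systems, Theorem III.3 shows that 63 bits of the current noise restore robust completeness once the perturbation knows the past.

## VI. CONCLUSION

Robust completeness for stochastic systems depends on what the perturbation knows. With knowledge of the past, the unrestricted couplings of [1] can be replaced by perturbations that read finitely many bits of the current noise. For $n\ge k+7$, the worst-case requirement is $k\log_2\Lambda+O(n)$ bits, whatever the intensity. Without knowledge of the past, even exact access to the current noise does not suffice at small intensities, and robust invariance is undecidable.

Three questions remain. We have not determined the additive term in Corollary IV.6, or the leading coefficient when $k>n-7$. Also, the diffusion coefficient vanishes somewhere in both of our constructions, so our lower bounds say nothing about uniformly nondegenerate noise.

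## REFERENCES

[1] Y. Meng and J. Liu, "Robustly complete finite-state abstractions for control synthesis of stochastic systems," arXiv:2303.05566, 2023.

[2] Y. Meng and J. Liu, "Robustly complete finite-state abstractions for verification of stochastic systems," arXiv:2205.01854, 2022.

[3] J. Liu, "Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties," arXiv:1803.01387, 2018.

[4] E. Asarin and A. Bouajjani, "Perturbed Turing machines and hybrid systems," in *Proc. LICS*, 2001.

[5] M. Blanc and O. Bournez, "Measuring robustness of dynamical systems. Relating time and space to length and precision," arXiv:2301.12723, 2023.

[6] M. Blanc, "PSPACE-completeness of the reachability relation of robust dynamical systems," arXiv:2610.26206, 2026.

[7] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoretical Computer Science*, vol. 132, 1994.

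[8] D. S. Graça and N. Zhong, "Robust non-computability of dynamical systems and computability of robust dynamical systems," arXiv:2305.14448, 2023.

[9] I. Gracia and M. Lahijanian, "On the optimality of uncertain MDP abstractions," arXiv:2604.13377, 2026.

[10] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

[11] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Transactions on Automatic Control*, vol. 49, 2004.

[12] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM Journal on Control and Optimization*, vol. 43, 2004.

[13] M. Athans, R. Ku, and S. B. Gershwin, "The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Transactions on Automatic Control*, vol. 22, 1977.

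[14] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187, 2017.

[15] R. Cramer, Y. Dodis, S. Fehr, C. Padró, and D. Wichs, "Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors," in *Proc. EUROCRYPT*, 2008.

[16] K. Chatterjee, M. Jurdziński, and T. A. Henzinger, "Quantitative stochastic parity games," in *Proc. SODA*, 2004.

[17] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
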